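\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath}
\usepackage{bbm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\ind}{\mathbbm{1}}
\DeclareMathOperator{\tr}{tr}

\ShortHeadings{Interpolating MLPs Are Consistent Only at the EOC}{}
\firstpageno{1}

\begin{document}

\title{Interpolating MLPs Are Consistent Only at the EOC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
We consider infinitely wide $l$-layer Multilayer Perceptrons (MLPs) with a smooth activation such as $\tanh$, trained in the kernel regime until they interpolate $n$ noisy samples from a sphere of fixed dimension $d \geq 3$. We prove that some choice of depth makes the excess risk vanish as $n \to \infty$ if and only if the MLP is initialized at the Edge Of Chaos (EOC). In the ordered and chaotic phases, the risk has a positive lower bound that is uniform in $n$ and $l$. At the EOC, it vanishes for every square integrable target when $n^{2/d} \log n \ll l \ll n$, and this window is optimal up to the logarithm. For $d \geq 5$ and targets of Sobolev smoothness $s \leq d-2$, the depth $l = n^{(2s+2)/(2s+d)}$ attains the minimax rate $n^{-2s/(2s+d)}$. The proofs rest on spectral bounds for the Neural Tangent Kernel (NTK) that are uniform in depth and frequency.
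\end{abstract}

\section{Introduction} \label{introduction}

By the work of \citet{Jacot2018} and \citet{Lee2019}, a wide MLP trained to zero loss by gradient descent computes its initial function plus a kernel interpolant of the initial residuals, the kernel being the NTK. When the labels are noisy, such an interpolant can still be consistent in high dimension \citep{LiangRakhlin2020, Bartlett2020}. In fixed dimension, consistency fails for Laplace and Sobolev kernels \citep{Rakhlin2019, Buchholz2022} and for the ReLU NTK of any fixed depth \citep{Haas2023}. Positive results have been obtained by redesigning the network. \citet{Haas2023} add to the activation an oscillation whose frequency grows with $n$, and \citet{Park2025} localize the initialization. \citet{Radhakrishnan2023} obtain consistent classifiers by sending the depth to infinity before $n$, with an activation tailored to the dimension.

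A separate line of work asks how deep MLPs should be initialized. \citet{Poole2016} and \citet{Schoenholz2017} found an ordered and a chaotic phase, separated by the EOC, where signals and gradients travel farthest (see also \citealp{Hayou2019}). \citet{Xiao2020} and \citet{Hayou2022} computed the large depth asymptotics of the NTK in the three phases. \citet{Terjek2025} gave quantitative bounds for the spectrum of the NTK matrix at the EOC for homogeneous activations, leaving sigmoid-like ones as an open direction. These analyses of the NTK matrix take the dataset as given. They explain why the EOC helps optimization, but on a given dataset the predictor degenerates with depth even at the EOC \citep{Xiao2020}. They do not decide whether the EOC matters for learning the target.

Our aim is to decide this, by letting the depth and the sample size grow together. We first determine all Taylor coefficients of the NTK at the diagonal, up to exponential factors and in all three phases, in Proposition~\ref{prop:taylor}. We turn them into spectral tail bounds in Proposition~\ref{prop:tails} and bound the risk from below in Propositions~\ref{prop:noise} and~\ref{prop:chaos}. At the EOC, we find a power law spectrum in Proposition~\ref{prop:spectrum}. We then bound the NTK matrix from below by a diagonal matrix in Proposition~\ref{prop:matrix} and deduce in Proposition~\ref{prop:ridge} that depth acts as a ridge penalty. Together these give Theorem~\ref{thm:main}: an interpolating MLP can be made consistent exactly when it is initialized at the EOC.

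That a narrow spike on the diagonal of a kernel acts as a ridge is a known principle \citep{LiangRakhlin2020, Haas2023}. The spike of \citet{Haas2023} is built to be narrower than the smallest distance between data points. Here it is produced by depth, and many pairs of data points may fall within its width. We also use the link between deep kernels and branching processes of \citet{LiangTranBach2022} and the inverse distances of \citet{Terjek2025}.

We list our contributions in \S~\ref{contributions} and fix notation in \S~\ref{preliminaries}. All results are stated and proved in \S~\ref{main}. Limitations and open problems are the subject of \S~\ref{limitations}.

\subsection{Contributions} \label{contributions}
We prove
\begin{itemize}
\item spectral bounds for the limiting NTK of smooth activations that are uniform in depth,
\item that ordered and chaotic interpolating MLPs are inconsistent at every depth,
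\item that MLPs at the EOC are consistent in a window of depths, determined up to a logarithm, and minimax optimal at a suitable depth if $d \geq 5$, and
\item that subtracting the initial function never repairs the ordered phase, while it repairs the chaotic phase at logarithmic depth if $d$ is large enough.
\end{itemize}

\section{Preliminaries} \label{preliminaries}

We write $[i:j] = \{i,\ldots,j\}$. For symmetric matrices, $A \preceq B$ means that $B-A$ is positive semidefinite. The identity is $\Id$, the Euclidean and operator norms are $\Vert \cdot \Vert$ and the Frobenius norm is $\Vert \cdot \Vert_F$. The coefficient of $t^p$ in a formal power series $g$ is $[t^p]g$, and one series \emph{dominates} another if each of its coefficients is at least as large. The positive constants $c, C$ may change from line to line. They, like the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, may depend on $d$, the activation, the initialization, the bounds on the input density and the noise level. They do not depend on the depth, the sample size or the target.

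Fix $d \geq 3$ and let $S^d \subset \R^{d+1}$ be the unit sphere. Integrals over $S^d$, the space $L^2$ and its norm $\Vert \cdot \Vert_2$ refer to the uniform probability measure. For all $t>0$ we have
\begin{equation} \label{eq:cap}
\int \vert \langle x,x' \rangle \vert^t dx' = O(t^{-d/2}).
\end{equation}
The spherical harmonics of degree $k$ form a space of dimension $h_k = \Theta((k+1)^{d-1})$. We denote the projection of $g \in L^2$ onto it by $g^{[k]}$ and let $\Vert g \Vert_{H^s}^2 = \sum_k (k+1)^{2s} \Vert g^{[k]} \Vert_2^2$.

Let $u(\rho) = \sum_j a_j \rho^j$ have nonnegative summable coefficients. The kernel $u(\langle x,x' \rangle)$ is positive semidefinite, and its integral operator multiplies harmonics of degree $k$ by $\mu_k = \sum_j a_j \Lambda_{j,k}$. Here $\Lambda_{j,k}=0$ unless $j-k$ is even and nonnegative, in which case \citep{Azevedo2014}
\[
\Lambda_{j,k} = 2^{-j} \binom{j}{(j+k)/2} \frac{\Gamma(\frac{d+1}{2}) \Gamma(\frac{j+k}{2}+1)}{\Gamma(\frac{j+k+d+1}{2})}.
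\]
The ratio $\Lambda_{j,k+2}/\Lambda_{j,k}$ is $\frac{j-k}{j+k+d+1}$, so that $\mu_{k+2} \leq \mu_k$. For $j \geq 1$, Stirling's formula gives
\begin{equation} \label{eq:monomial}
\Lambda_{j,k} = O(j^{-d/2} e^{-ck^2/j}), \qquad \Lambda_{j,k} = \Omega(j^{-d/2}) \text{ if } j \geq k^2 \text{ and } j-k \text{ is even}.
\end{equation}
The reproducing kernel Hilbert space $\mathcal{H}$ has the norm $\Vert g \Vert_{\mathcal{H}}^2 = \sum_k \mu_k^{-1} \Vert g^{[k]} \Vert_2^2$. Finally, $u = \sum_k h_k \mu_k P_k$, where the Gegenbauer polynomials $P_k$ satisfy $P_k(1)=1$ and
\begin{equation} \label{eq:gegenbauer}
P_k^{(p)}(1) = \prod_{i=0}^{p-1} \frac{(k-i)(k+i+d-1)}{d+2i}.
\end{equation}

\section{Infinite Width Interpolation across the EOC} \label{main}

As is customary, the input layer is scaled so that the preactivation variance starts at a fixed point.

\begin{definition}[MLP and its phase]~\\
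Let $\phi : \R \to \R$, $\sigma_w > 0$, $\sigma_b \geq 0$ and $q>0$ satisfy $q = \sigma_w^2 \E \phi(\sqrt{q} G)^2 + \sigma_b^2$ with $G \sim \mathcal{N}(0,1)$. The MLP of depth $l \geq 2$ and width $m$ is
\[
N_1(x) = \sqrt{q} A_1 x, \qquad N_k(x) = \sigma_w m^{-1/2} A_k \phi(N_{k-1}(x)) + \sigma_b \beta_k \text{ for } k \in [2:l],
\]
with scalar output $N_l$ and independent standard Gaussian entries in $A_k,\beta_k$ at initialization. Let $\chi = \sigma_w^2 \E \phi'(\sqrt{q} G)^2$. The MLP is ordered if $\chi<1$, at the EOC if $\chi=1$ and chaotic if $\chi>1$.
\end{definition}

We assume throughout that $\phi$ is regular in the following sense.

\begin{definition}[Regular activation]~\\
A smooth $\phi$ with bounded derivatives of all positive orders is regular if $\E \phi'(\sqrt{q} G) \neq 0$ and there is $\kappa \geq 0$ such that $(\E \phi^{(r)}(\sqrt{q} G)^2)^{1/r} = \Theta(r^{1+\kappa})$ for all $r \geq 1$.
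\end{definition}

\begin{remark}[$\tanh$, $\arctan$ and $\operatorname{erf}$ are regular]~\\
In these cases $\phi'(t) = \int_0^\infty \cos(\omega t) g(\omega) d\omega$, with $g(\omega)$ proportional to $\omega/\sinh(\pi\omega/2)$, $e^{-\omega}$ and $e^{-\omega^2/4}$. Take $\kappa = 1$, $1$ and $0$, respectively, and $\omega_r = r^{(1+\kappa)/2}$. Then $\vert \phi^{(r)} \vert \leq \int_0^\infty \omega^{r-1} g(\omega) d\omega \leq (C \omega_r)^r$. Conversely,
\[
\E \phi^{(r)}(\sqrt{q} G)^2 = \frac{1}{2} \int_0^\infty \!\! \int_0^\infty (\omega\omega')^{r-1} \left( e^{-\frac{q}{2}(\omega-\omega')^2} \pm e^{-\frac{q}{2}(\omega+\omega')^2} \right) g(\omega) g(\omega') d\omega d\omega'.
\]
The integrand is nonnegative, and the square $[\omega_r,\omega_r+1]^2$ contributes at least $(c\omega_r)^{2r}$.
\end{remark}

\begin{definition}[Cosine map and limiting NTK]~\\
For standard Gaussians $G_1,G_2$ with correlation $\rho$, let $\varrho(\rho) = q^{-1}(\sigma_w^2 \E \phi(\sqrt{q} G_1) \phi(\sqrt{q} G_2) + \sigma_b^2)$. Let $F_k = \varrho^{\circ k}$ be its $k$th iterate and
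\begin{equation} \label{eq:ntk}
u_l(\rho) = \sum_{k=0}^{l-1} F_k(\rho) F_{l-1-k}'(F_k(\rho)) = \sum_{j \geq 0} a_j \rho^j.
\end{equation}
We denote the integral operator of $u_l(\langle x,x' \rangle)$ by $T$ and its eigenvalues by $\mu_k$.
\end{definition}

Equivalently, $u_1(\rho)=\rho$ and $u_{k+1} = F_k + \varrho'(F_{k-1}) u_k$. As $m \to \infty$, the NTK tends to $q u_l(\langle x,x' \rangle)$ and the initial output tends to a centered Gaussian process $f_0$ with covariance $q F_{l-1}(\langle x,x' \rangle)$ \citep{Jacot2018}.

The Hermite expansion of $\phi$ gives $\varrho(\rho) = \sum_j \pi_j \rho^j$ for a probability distribution $(\pi_j)$, with $\pi_1 = \sigma_w^2 (\E \phi'(\sqrt{q} G))^2 > 0$ and $\varrho^{(r)}(1) = \sigma_w^2 q^{r-1} \E \phi^{(r)}(\sqrt{q} G)^2$ \citep{Daniely2016}. In particular $\varrho'(1) = \chi$. Let $Z_0=1,Z_1,\ldots$ be the Galton--Watson process with offspring law $(\pi_j)$. Then $F_k(\rho) = \E \rho^{Z_k}$, and the $k$th summand of \eqref{eq:ntk} is $\E Z_{l-1-k} \rho^{Z_{l-1}}$. Hence
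\begin{equation} \label{eq:gw}
a_j = \E\left[ (Z_0+\cdots+Z_{l-1}) \ind\{Z_{l-1}=j\} \right], \qquad u_l(1) = \gamma_l := \sum_{k=0}^{l-1} \chi^k.
\end{equation}
The quantity $\gamma_l$ is $\Theta(1)$, $l$ and $\Theta(\chi^l)$ in the three phases.

\begin{definition}[Trained MLP and its risk]~\\
Let $X=(x_1,\ldots,x_n)$ be i.i.d.\ on $S^d$, with a density $\nu$ bounded above and below by positive constants. Let $y_i = f(x_i)+\varepsilon_i$, where $f \in L^2$ and the $\varepsilon_i$ are i.i.d.\ with mean $0$ and variance $\sigma_\varepsilon^2 \in (0,\infty)$. The inputs, the noise and $f_0$ are independent. Define
\[
K = [u_l(\langle x_i,x_j \rangle) : i,j \in [1:n]], \qquad Q=K^{-1}, \qquad L_i = \sum_j Q_{ij} u_l(\langle \cdot,x_j \rangle).
\]
The trained MLP is $\hat f = f_0 + \sum_i (y_i - f_0(x_i)) L_i$ and its risk is $R = \E[\Vert \hat f - f \Vert_2^2 \mid X]$. It is consistent along depths $l=l_n$ if $R \to 0$ in probability. The centered MLP is obtained by replacing $f_0$ with $0$.
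\end{definition}

The function $\hat f$ is the infinitely wide limit of training all layers to convergence on the square loss \citep{Jacot2018,Lee2019}, and $R$ is within constant factors of its expected excess test error. Almost surely no two inputs are parallel. Then $[\langle x_i,x_{i'} \rangle^j] \to \Id$ as $j \to \infty$, and $K$ is invertible because infinitely many $a_j$ are positive. Denoting the interpolant of a function $g$ by $Ig = \sum_i g(x_i) L_i$, we have
\begin{equation} \label{eq:risk}
R = \Vert If-f \Vert_2^2 + \sigma_\varepsilon^2 \sum_i \Vert L_i \Vert_2^2 + \E[\Vert If_0-f_0 \Vert_2^2 \mid X].
\end{equation}
The last term is absent for the centered MLP.

Our first estimate treats the three phases at once.

\begin{proposition}[Taylor coefficients of the NTK] \label{prop:taylor}~\\
Let $\tau_{k,p} = \gamma_k + p^\kappa \max\{1,\chi^k\}$, $\tau_p=\tau_{l,p}$ and $M = \chi^l \sum_{k=1}^l \gamma_k$. For all $l \geq 2$ and $p \geq 1$,
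\[
c^p M \tau_p^{p-1} \leq \frac{u_l^{(p)}(1)}{p!} \leq C^p M \tau_p^{p-1}.
\]
\end{proposition}
\begin{proof}
Let $\psi(t) = \sum_{r \geq 1} b_r t^r$ be the formal Taylor series of $\varrho(1+t)-1$ and let $\Psi_k=\psi^{\circ k}$. We have $b_1=\chi$, and $(cr^\kappa)^r \leq b_r \leq (Cr^\kappa)^r$ by regularity. The quantity to be bounded is the coefficient of $t^p$ in
\begin{equation} \label{eq:formal}
\sum_{k=0}^{l-1} (1+\Psi_k(t)) \Psi_{l-1-k}'(\Psi_k(t)).
\end{equation}
All series involved have nonnegative coefficients.

For the upper bound, replace $\psi$ by its truncation $\tilde\psi$ at degree $p+1$, which does not change the coefficient of $t^p$. If $0 \leq t \leq cp^{-\kappa}$ and $r \in [2:p+1]$, then $r b_r t^{r-1} \leq r (Cr^\kappa)^2 2^{2-r} t$. For such $t$ we therefore have $\tilde\psi'(t) \leq \chi(1+Ct)$ and $\tilde\psi(t) \leq \chi t(1+Ct)$. Let $t_0 = \epsilon/\tau_p$ for a small constant $\epsilon$, and $t_k = \tilde\psi^{\circ k}(t_0)$. Then $t_k \leq 2\chi^k t_0$ for $k<l$. Indeed, if this holds for all $i<k$, then $t_i \leq 2\epsilon p^{-\kappa}$ and $\sum_{i<k} t_i \leq 2\epsilon$, so that $t_k \leq \chi^k t_0 e^{2C\epsilon}$. Between $t=0$ and $t=t_0$, the $k$th summand thus increases by at most
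\[
\chi^{l-1-k} \left( e^{C(t_k+\cdots+t_{l-1})} - 1 \right) = O(\chi^l \gamma_{l-k} t_0).
\]
The total increase is $O(Mt_0)$, so the coefficient of $t^p$ is $O(Mt_0^{1-p})$.

For the lower bound we compare with a linear fractional map, as is classical for branching processes \citep{Athreya1972}. The series $\psi$ dominates $\chi t/(1-ct)$, so $\Psi_k$ dominates its iterate $\chi^k t/(1-c\gamma_k t)$. Using the term $b_p t^p$ in only the innermost or only the outermost copy of $\psi$ also gives $[t^p]\Psi_k \geq b_p \max\{\chi^{k-1},\chi^{(k-1)p}\}$. Together,
\begin{equation} \label{eq:iterate}
[t^p]\Psi_k \geq \chi^k (c\tau_{k,p})^{p-1} \text{ for all } k,p \geq 1.
\end{equation}
If $\chi>1$, the summand $k=0$ of \eqref{eq:formal} contributes at least $[t^{p+1}]\Psi_{l-1} \geq \chi^{l-1}(c\tau_p)^p$. This suffices since $\tau_p \geq \chi^l$ and $M=\Theta(\chi^{2l})$. Now let $\chi \leq 1$. By \eqref{eq:iterate}, the linear coefficient of $(1+t)\Psi_j'(t)$ is $\Omega(\chi^j \gamma_{j+1})$. For $k \geq l/2$ we have $\tau_{k,p} \geq \tau_p/2$, so the $k$th summand contributes at least $c^p \chi^l \gamma_{l-k} \tau_p^{p-1}$. We conclude by noting that $\sum_{k=1}^{\lfloor l/2 \rfloor} \gamma_k = \Omega(\sum_{k=1}^l \gamma_k)$.
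\end{proof}

\begin{proposition}[Spectral tails] \label{prop:tails}~\\
Let $\theta_p = p^2 \tau_p$. There are constants $c_1 \in (0,1]$ and $C_1 \geq 1$ such that for all $p \geq 2$ and $A>0$,
\begin{equation} \label{eq:tails}
\sum_{k^2 \geq c_1 \theta_p} h_k \mu_k \geq \frac{M}{\theta_p} c_1^p, \qquad \sum_{k^2 \geq A \theta_p} h_k \mu_k \leq \frac{M}{\theta_p} \left( \frac{C_1}{A} \right)^p.
\end{equation}
If $\chi \geq 1$, then also
\begin{equation} \label{eq:spike}
\sum_{j \geq p \lceil \gamma_l \rceil} a_j \geq \gamma_l e^{-C_1 p} \text{ for all } p \geq 1.
\end{equation}
\end{proposition}
\begin{proof}
Suppose that a measure $\eta$ on $[0,\infty)$ and positive numbers $z_p$ with $z_{2p} = O(z_p)$ satisfy
\begin{equation} \label{eq:moments}
c^p M z_p^{p-1} \leq \int z^p d\eta \leq C^p M z_p^{p-1} \text{ for all } p \geq 1.
\end{equation}
Markov's inequality gives $\eta([Az_p,\infty)) \leq M z_p^{-1} (C/A)^p$. The interval $[0,\epsilon z_p)$ contributes at most $CM(\epsilon z_p)^{p-1}$ to the $p$th moment, which is less than half of it if $p \geq 2$ and $\epsilon$ is a small constant. The Cauchy--Schwarz inequality and the bound on the moment of order $2p$ then give $\eta([\epsilon z_p,\infty)) \geq c^p M z_p^{-1}$.

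First let $\eta$ put mass $h_k\mu_k$ at $k^2$. We have $u_l^{(p)}(1) = \sum_k h_k \mu_k P_k^{(p)}(1)$. By \eqref{eq:gegenbauer}, $P_k^{(p)}(1)$ vanishes for $k<p$ and lies between $(ck^2/p)^p$ and $(Ck^2/p)^p$ for $k \geq p$. For $k<p$ we use $k^{2p} \leq p^{2(p-1)}k^2$. Proposition~\ref{prop:taylor} now gives \eqref{eq:moments} with $z_p=\theta_p$, proving \eqref{eq:tails}.

Next let $\eta$ put mass $a_j$ at $j$. We have $u_l^{(p)}(1)/p! = \sum_j a_j \binom{j}{p}$ and $p!\binom{j}{p} \leq j^p \leq p^p\binom{j}{p}+p^{p-1}j$, so \eqref{eq:moments} holds with $z_p=p\tau_p$. For $\chi \geq 1$ we have $M=\Theta(\gamma_l^2)$ and $\gamma_l \leq \tau_p \leq Cp^\kappa\gamma_l$. The lower tail bound at the index $\lceil 2p/\epsilon \rceil$ gives \eqref{eq:spike}.
\end{proof}

By \eqref{eq:tails}, the NTK has no spike narrower than $\gamma_l^{-1/2}$. Fitting a noisy label therefore changes the predictor on a region that cannot be too small.

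\begin{proposition}[Cost of fitting the noise] \label{prop:noise}~\\
In every phase, for all $n \geq 1$ and $l \geq 2$, with probability at least $\frac{1}{2}$ we have
\[
\sum_{i=1}^n \Vert L_i \Vert_2^2 \geq \frac{cn}{n+\gamma_l^{d/2}}.
\]
\end{proposition}
\begin{proof}
Let $p \geq 2$ be minimal with $\theta_p^{d/2} \geq C_0 n$, for a large constant $C_0$. As $\theta_2=O(\gamma_l)$ and $\theta_{p+1}=O(\theta_p)$, we have $\theta_p^{d/2} = O(n+\gamma_l^{d/2})$. Denote $B = M\theta_p^{-1}c_1^p$. By \eqref{eq:tails}, the degrees with $c_1\theta_p \leq k^2 \leq 2C_1 c_1^{-1}\theta_p$ carry at least $B/2$ of the sum $\sum_k h_k\mu_k$. One of them, say $k_*$, therefore has $\mu_{k_*} = \Omega(B\theta_p^{-d/2})$.

Let $V$ be spanned by the harmonics of degrees $k_*,k_*-2,\ldots$, so that $\dim V = \Omega(\theta_p^{d/2})$. Its projection kernel satisfies $\Pi_V(x,x)=\dim V$. Since $\mu_{k+2} \leq \mu_k$, the kernel $u_l-\mu_{k_*}\Pi_V$ is positive semidefinite. Let $V_i \subset V$ consist of the functions that vanish at all $x_j$ with $j \neq i$. Then
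\[
Q_{ii}^{-1} = \min_{v : v_i=1} \langle v,Kv \rangle \geq \mu_{k_*} \min_{v : v_i=1} \Big\Vert \sum_j v_j \Pi_V(\cdot,x_j) \Big\Vert_2^2 = \mu_{k_*} \Pi_{V_i}(x_i,x_i).
\]
The function $\dim V - \Pi_{V_i}(x,x)$ is nonnegative with integral at most $n$, and $V_i$ is independent of $x_i$. Hence $\Pi_{V_i}(x_i,x_i) < \frac{1}{2}\dim V$ has probability $O(n/\dim V)$, which is at most $\frac{1}{4}$ if $C_0$ is large. By Markov's inequality, with probability at least $\frac{1}{2}$, at least half of the indices satisfy $\Vert L_i \Vert_{\mathcal{H}}^2 = Q_{ii} = O(B^{-1})$.

For such an index, split $L_i$ at $k^2=A\theta_p$ and apply the Cauchy--Schwarz inequality to both parts. By \eqref{eq:tails},
\[
1 = L_i(x_i) \leq C(A\theta_p)^{d/4} \Vert L_i \Vert_2 + \Big( Q_{ii} \sum_{k^2 \geq A\theta_p} h_k\mu_k \Big)^{1/2} \leq C(A\theta_p)^{d/4} \Vert L_i \Vert_2 + C\left( \frac{C_1}{c_1A} \right)^{p/2}.
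\]
Taking $A$ to be a large constant gives $\Vert L_i \Vert_2^2 = \Omega(\theta_p^{-d/2})$.
\end{proof}

In the chaotic phase $\gamma_l$ grows quickly, but the initial function becomes rough at the same scale.

\begin{proposition}[Cost of a chaotic initial function] \label{prop:chaos}~\\
If $\chi>1$, then almost surely $\E[\Vert If_0-f_0 \Vert_2^2 \mid X] \geq c - Cn\gamma_l^{-d/2}$.
\end{proposition}
\begin{proof}
We have $\E Z_{l-1} = \chi^{l-1}$ and $\E Z_{l-1}^2 = O(\chi^{2l})$, so $Z_{l-1} \geq \frac{1}{2}\chi^{l-1}$ has probability $\Omega(1)$ by the Paley--Zygmund inequality. Let $\Sigma$ be the integral operator of the kernel $q\E[\langle x,x' \rangle^{Z_{l-1}} \ind\{Z_{l-1} \geq \frac{1}{2}\chi^{l-1}\}]$. It is positive and bounded above by the covariance operator of $f_0$. Moreover $\tr \Sigma=\Omega(1)$, and $\Vert \Sigma \Vert = O(\gamma_l^{-d/2})$ by \eqref{eq:cap} and the Schur test. If $\Pi$ is the orthogonal projection onto the span of $L_1,\ldots,L_n$, the expectation in question is at least $\tr((\Id-\Pi)\Sigma) \geq \tr\Sigma - n\Vert \Sigma \Vert$.
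\end{proof}

We turn to the EOC. The next proof follows an inverse distance across the layers, as \citet{Terjek2025} do for homogeneous activations. For smooth activations, the quantity that grows linearly is $(1-\rho)^{-1}$.

\begin{proposition}[The spectrum of $T$ at the EOC] \label{prop:spectrum}~\\
Let $\chi=1$. Then $\mu_k = O(k^{2-d})$ for all $k \geq 1$, and $\mu_k = \Omega(k^{2-d})$ for $1 \leq k \leq c\sqrt{l}$. Moreover, $1-F_{l-1}(0) = O(l^{-1})$.
\end{proposition}
\begin{proof}
The law $(\pi_j)$ has mean $1$ and is not a point mass, so $\pi_0>0$. The map $\zeta(z) = 1-\varrho(1-z)$ satisfies $\pi_1 z \leq \zeta(z)<z$ and $\zeta'(z) \geq \pi_1$ on $(0,1]$. We also have $\zeta(z) = z-b_2z^2+O(z^3)$ and $\zeta'(z)=1-2b_2z+O(z^2)$ with $b_2 = \frac{1}{2}\varrho''(1)>0$. Uniformly on $(0,1]$, it follows that
\[
\zeta(z)^{-1}-z^{-1} = \Theta(1), \qquad \zeta'(z) = (\zeta(z)/z)^2 e^{O(z^2)}.
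\]
The first relation gives $\zeta^{\circ k}(z)^{-1} = z^{-1}+\Theta(k)$, and with it the last claim. As $\sum_k \zeta^{\circ k}(z)^2=O(1)$, the second gives $F_k'(1-z) = \Theta((1+kz)^{-2})$.

On $[0,1)$ we have $u_k = \sum_{i<k} F_i F_{k-1}'/F_i' \leq k$. For $k \geq 2$, each term with $i \geq k/2$ is $\Omega(1)$ since $F_i \geq \pi_0$, so $u_k=\Theta(k)$. Differentiating the recursion for $u_k$ yields
\[
\frac{u_{k+1}'}{F_k'} = \frac{u_k'}{F_{k-1}'} + 1 + u_k \frac{\varrho''(F_{k-1})}{\varrho'(F_{k-1})} = \frac{u_k'}{F_{k-1}'} + \Theta(k).
\]
Therefore
\begin{equation} \label{eq:derivative}
u_l'(1-z) = \Theta(\min\{l^2,z^{-2}\}) \text{ for all } z \in (0,1] \text{ and } l \geq 1.
\end{equation}
Taking $z=1/(2t)$ shows that $\sum_{j \leq t} ja_j = O(t^2)$ for all $t \geq 1$. Summing \eqref{eq:monomial} over dyadic blocks, we get $\mu_k \leq C\sum_{t \in \{1,2,4,\ldots\}} t^{1-d/2} e^{-ck^2/t} = O(k^{2-d})$.

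For the lower bound we have to separate the parities. By \eqref{eq:ntk}, $u_l$ dominates $g=u_{l-1} \circ \varrho$, which satisfies \eqref{eq:derivative} as well. On $[-1,0]$ we have $\vert \varrho \vert \leq 1-\min\{\pi_0,\pi_1\}$, so $\vert g' \vert = O(1)$ there. Considering $g'(\rho) \pm g'(-\rho)$ at $\rho=1-1/t$, we obtain
\[
\sum_{j \equiv k \bmod 2} j a_j (1-1/t)^{j-1} = \Omega(t^2) \text{ for } C \leq t \leq l.
\]
By the bound on the partial sums, the terms with $j<\epsilon t$ or $j>t/\epsilon$ contribute at most half of this if $\epsilon$ is a small constant. The coefficients $a_j$ with $j \in [\epsilon t,t/\epsilon]$ and $j \equiv k \bmod 2$ thus sum to $\Omega(t)$. Take $t=C'k^2$ with a large constant $C' \geq 1/\epsilon$, which is allowed for $k \leq c\sqrt{l}$. Then \eqref{eq:monomial} gives $\mu_k = \Omega(t^{1-d/2})$.
\end{proof}

On a fixed dataset, the smallest eigenvalue of $K$ at the EOC is of order $l$ \citep{Xiao2020}. This fails when $n$ grows, because some inputs are then nearly parallel. We confine the damage to those inputs.

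\begin{definition}[Clusters]~\\
Fix $n$ and $l$, and let $J=\lceil \gamma_l \rceil$ and $\delta = n(\gamma_l^{-1}\log n)^{d/2}$. Call $x,x' \in S^d$ adjacent if $\vert \langle x,x' \rangle \vert^J > n^{-4}$. The clusters of a finite set without parallel points are its connected components, and a point is isolated if it forms a cluster by itself. The weight of a set $U$ is
\[
w(U) = e^{C_1(\vert U \vert-1)} \sum_{x \in U} \prod_{x' \in U \setminus \{x\}} \left( 1-\langle x,x' \rangle^{2J} \right)^{-1}.
\]
We write $w_i$ for the weight of the cluster of $x_i$. A sample is tame if all its $w_i$ are at most $n^2$.
\end{definition}

Weights increase under inclusion and equal $1$ on singletons. Removing points or adding an isolated point therefore preserves tameness.

\begin{proposition}[Diagonal lower bound for the NTK matrix] \label{prop:matrix}~\\
Let $\chi \geq 1$, $n \geq C$ and $\delta \leq c$. Consider $N \leq n+1$ i.i.d.\ inputs, and let $K^{\geq} \preceq K$ be the matrix of the kernel $\sum_{j \geq J} a_j \rho^j$. If the sample is tame, then
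\[
K^{\geq} \succeq D := c_2 \gamma_l \operatorname{diag}(w_1^{-1},\ldots,w_N^{-1}) \text{ with } c_2=\tfrac{1}{2}e^{-C_1}.
\]
We have $\E[w_i \ind\{x_i \text{ is not isolated}\} \mid x_i] = O(\delta)$, and the sample is tame with probability $1-O(n^{-1})$. Moreover, for $U=\{x_1,\ldots,x_p\}$ with $p \geq 2$,
\begin{equation} \label{eq:trees}
\binom{n}{p-1} \E[w(U) \ind\{U \text{ is connected}\} \mid x_1] \leq (C\delta)^{p-1}.
\end{equation}
\end{proposition}
\begin{proof}
Let $U=\{x_1,\ldots,x_p\}$ be a cluster, let $\rho_{ii'}=\langle x_i,x_{i'} \rangle$ and let $j \geq pJ$. The tensors
\[
z_i = x_i^{\otimes (j-(p-1)J)} \otimes \bigotimes_{i' \neq i} \frac{x_i^{\otimes J}-\rho_{ii'}^J x_{i'}^{\otimes J}}{1-\rho_{ii'}^{2J}}
\]
satisfy $\langle z_i,x_{i'}^{\otimes j} \rangle = \ind\{i=i'\}$ and $\Vert z_i \Vert^2 = \prod_{i' \neq i}(1-\rho_{ii'}^{2J})^{-1}$. For $v \in \R^p$ we thus have $v_i^2 \leq \Vert z_i \Vert^2 \Vert \sum_{i'} v_{i'} x_{i'}^{\otimes j} \Vert^2$, so that $[\rho_{ii'}^j] \succeq (\sum_i \Vert z_i \Vert^2)^{-1}\Id$. Summing over $j \geq pJ$ with \eqref{eq:spike}, the block of $K^{\geq}$ on $U$ is at least $2c_2\gamma_l w(U)^{-1}\Id$. Entries between distinct clusters are at most $\gamma_l n^{-4}$ in absolute value, so they form a matrix of norm at most $\gamma_l n^{-3}$. For a tame sample and $n \geq 1/c_2$, this is at most $\min_i D_{ii}$, giving the first claim.

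For \eqref{eq:trees}, we may take the inputs to be uniform at the cost of a factor $C^{p-1}$. The conditional expectation then does not depend on $x_1$, so by symmetry the $p$ summands of $w(U)$ contribute equally. Consider the summand of $x_1$. Adjacency implies $\vert \langle x,x' \rangle \vert^{J/\log n} > e^{-4}$. By \eqref{eq:cap} and $d \geq 3$, for every $x'$ we get
\[
\int \frac{\ind\{x \text{ is adjacent to } x'\}}{1-\langle x,x_1 \rangle^{2J}} dx \leq C \left( \frac{\log n}{J} \right)^{d/2} + \sum_{k \geq 1} \int \langle x,x_1 \rangle^{2Jk} dx = O(\delta/n).
\]
A connected $U$ contains one of $p^{p-2}$ spanning trees. Root each tree at $x_1$ and integrate out its leaves one at a time. This bounds the left side of \eqref{eq:trees} by $\frac{p^{p-1}}{(p-1)!}(C\delta)^{p-1}$, and $\frac{p^{p-1}}{(p-1)!} \leq e^p$. Summing \eqref{eq:trees} over $p \geq 2$ gives the bound on $w_i$. Markov's inequality and a union bound give the probability of tameness.
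\end{proof}

We now show that the interpolant obeys the risk bound expected of ridge regression with penalty $\gamma_l/n$.

\begin{proposition}[Depth acts as a ridge] \label{prop:ridge}~\\
Let $\chi \geq 1$, $n \geq C$ and $\delta \leq c$. Denoting $\lambda=\gamma_l/n$ and $\xi = \frac{1}{n}\sum_k h_k \min\{1,\mu_k^2/\lambda^2\}$, we have
\[
\E\Big[ \ind\{X \text{ is tame}\} \Big\Vert \sum_i y_iL_i - f \Big\Vert_2^2 \Big] \leq C\Phi \text{ with } \Phi = \Vert \lambda(T+\lambda)^{-1}f \Vert_2^2 + \sigma_\varepsilon^2(\xi+\delta).
\]
Here the constants do not depend on $\sigma_\varepsilon$, and $\sigma_\varepsilon=0$ is allowed.
\end{proposition}
\begin{proof}
For $r \in [0:n]$, let $E_r$ be the expected squared error, at an independent input $x_0$, of the interpolant of $r$ samples, counted only on the event that these $r$ inputs are tame. Adjacency and tameness always refer to the fixed $n$. Each $E_r$ is finite since $K \succeq c_2\gamma_l n^{-2}\Id$ on that event. As $\nu$ is bounded below, it suffices to show $E_n=O(\Phi)$. Split $E_r=E_r'+E_r''$ according to whether $x_0$ is isolated in $\{x_0,\ldots,x_r\}$ or not.

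\emph{Isolated test points.} Let $K$, $Q$ and $D$ refer to all $N=r+1$ points, let $S$ index the isolated ones, and identify functions with their vectors of values. By the leave-one-out formula \citep{Dubrule1983}, which follows from block inversion, the interpolant of the other points has the error $-Q_{ii}^{-1}((Qf)_i+\sum_{j \neq i}Q_{ij}\varepsilon_j)$ at $x_i$. Since $Q_{ii}^{-1} \leq K_{ii} = \gamma_l$, exchangeability gives
\begin{equation} \label{eq:loo}
E_r' \leq \frac{\gamma_l^2}{N} \E\Big[ \ind\{\text{tame}\} \sum_{i \in S} \Big( (Qf)_i^2 + \sigma_\varepsilon^2 \sum_{j \neq i} Q_{ij}^2 \Big) \Big].
\end{equation}
On the tame event we have $QDQ \preceq Q \preceq D^{-1}$, so every vector $v$ satisfies
\begin{equation} \label{eq:stability}
c_2\gamma_l \sum_{i \in S}(Qv)_i^2 \leq \langle v,Qv \rangle \leq (c_2\gamma_l)^{-1}\sum_i w_iv_i^2.
\end{equation}

To bound the bias, let $g=(T+\lambda)^{-1}f$, $\tilde g=g/\nu$ and $e = Tg-\frac{1}{N}\sum_j \tilde g(x_j)u_l(\langle \cdot,x_j \rangle)$. Then $Qf = \tilde g/N + Qe + \lambda Qg$. The function $e$ is an average of independent centered elements of $\mathcal{H}$, so $\E\Vert e \Vert_{\mathcal{H}}^2 \leq C\gamma_l N^{-1}\Vert g \Vert_2^2$. Also $\langle e,Qe \rangle \leq \Vert e \Vert_{\mathcal{H}}^2$, because the left side is the squared norm of the minimum norm interpolant of $e$. Using \eqref{eq:stability} and $\E[w_i \mid x_i]=O(1)$, the terms $(Qf)_i^2$ contribute at most $C(\gamma_l^2N^{-2}+\lambda^2)\Vert g \Vert_2^2$ to \eqref{eq:loo}.

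To bound the variance, first let $j \notin S$. Then $\gamma_l^2\sum_{i \in S}Q_{ij}^2 = O(w_j)$ by \eqref{eq:stability}, so these $j$ contribute $O(\sigma_\varepsilon^2\delta)$ in total. It remains to treat the off-diagonal entries of $Q_{SS}$. Split $K=K^{\mathrm{lo}}+K^{\mathrm{hi}}$ into the degrees with $\mu_k>\lambda$ and the rest. The rank of $K^{\mathrm{lo}}$ is at most $n\xi$. The matrix $K^{\mathrm{hi}}$ has a constant diagonal $\gamma'$, and its off-diagonal part $H$ satisfies
\[
\E\Vert H \Vert_F^2 \leq CN^2 \sum_{\mu_k \leq \lambda} h_k\mu_k^2 \leq CN^2 n\lambda^2\xi.
\]
The Schur complement $(Q_{SS})^{-1}$ differs from $K_{SS}$ by a matrix of rank at most $N-\vert S \vert$. It therefore differs from $\gamma'\Id+H_{SS}$ by a matrix of rank at most $N-\vert S \vert+n\xi$. Its eigenvalues $t_i$ are at least $c_2\gamma_l$, so $\gamma''=\max\{\gamma',c_2\gamma_l\}$ satisfies $\vert t_i-\gamma'' \vert \leq \vert t_i-\gamma' \vert$. By Weyl's inequality for singular values,
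\[
\gamma_l^2 \Vert Q_{SS}-\Id/\gamma'' \Vert_F^2 \leq C\sum_i \min\left\{ 1,\frac{(t_i-\gamma')^2}{\gamma_l^2} \right\} \leq C\left( N-\vert S \vert+n\xi+\frac{\Vert H \Vert_F^2}{\gamma_l^2} \right).
\]
We have $\E(N-\vert S \vert) = O(N\delta)$. Collecting the terms, we obtain
\begin{equation} \label{eq:isolated}
E_r' \leq C\left( \frac{n+1}{r+1} \right)^2\Phi \leq C4^{n-r}\Phi.
\end{equation}

\emph{Clustered test points.} Let $U$ be the cluster of $x_0$, of size $p \geq 2$, and let $U'$ index its training points. The $r+1-p$ training points outside $U$ form a tame sample. Let $e^{\mathrm{out}}$ be the error of their interpolant, and let $\Sigma$ be the Schur complement on $U$ obtained by eliminating them from the kernel matrix. By block elimination, the error of the full interpolant at $x_0$ is
\[
e^{\mathrm{out}}(x_0) + \sum_{j \in U'} v_j (\varepsilon_j-e^{\mathrm{out}}(x_j)) \text{ with } v=(\Sigma_{U'U'})^{-1}\Sigma_{U'0}.
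\]
As $\Sigma \succeq 0$, we have $\langle v,\Sigma_{U'U'}v \rangle \leq \Sigma_{00} \leq \gamma_l$. Proposition~\ref{prop:matrix}, applied to the $r$ training points, gives $\Sigma_{U'U'} \succeq c_2\gamma_l w(U)^{-1}\Id$. Hence $1+\Vert v \Vert^2=O(w(U))$. After averaging over the noise in $U'$, the squared error is at most $Cw(U)\sum_{x \in U}(\sigma_\varepsilon^2+e^{\mathrm{out}}(x)^2)$.

Now sum over the possible index sets $U'$, keeping only the conditions that $U$ is connected and that the outside sample is tame. For a fixed index set, the outside sample is independent of $U$. Applying \eqref{eq:trees} conditionally on each $x \in U$ in turn gives
\begin{equation} \label{eq:clustered}
E_r'' \leq C\sum_{p=2}^{r+1} p(C\delta)^{p-1}(\sigma_\varepsilon^2+E_{r+1-p}).
\end{equation}
By \eqref{eq:isolated} and \eqref{eq:clustered}, the number $Y=\max_r 4^{r-n}E_r$ satisfies $Y \leq C\Phi+C\delta Y$. For small $\delta$ we get $E_n \leq Y=O(\Phi)$.
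\end{proof}

We can now prove the main result.

\begin{theorem}[Consistency characterizes the EOC] \label{thm:main}~\\
Let $\phi$ be regular, $d \geq 3$ and $f \in L^2$. The trained MLP is consistent along some sequence of depths if and only if $\chi=1$. More precisely:
\begin{enumerate}[(i)]
\item If $\chi \neq 1$, then $\Prob(R \geq c) \geq \frac{1}{2}$ for all $n \geq 1$ and $l \geq 2$.
\item If $\chi=1$, the MLP is consistent whenever $n^{2/d}\log n=o(l)$ and $l=o(n)$. Conversely, if it is consistent and $f$ is not constant, then $n^{2/d}=o(l)$ and $l=o(n)$.
\item If $\chi=1$, $s \in (0,d-2]$, $n \geq 2$ and $Cn^{2/d}\log n \leq l \leq n$, then $X$ is tame with probability $1-O(n^{-1})$ and
\[
\E[R\ind\{X \text{ is tame}\}] = O\left( (1+\Vert f \Vert_{H^s}^2)\left( \frac{l}{n} \right)^{\frac{2s}{d-2}} + \left( \frac{n^2}{l^d} \right)^{\frac{1}{d-2}} + n\left( \frac{\log n}{l} \right)^{\frac{d}{2}} \right).
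\]
For $d \geq 5$ and $l=\lceil n^{\frac{2s+2}{2s+d}} \rceil$, this is at most $C_s(1+\Vert f \Vert_{H^s}^2)n^{-\frac{2s}{2s+d}}$, where $C_s$ also depends on $s$.
\item The centered MLP still satisfies (i) if $\chi<1$. If $\chi>1$ and $\sigma_b>0$, let $\rho_*$ be the fixed point of $\varrho$ in $(0,1)$ and $\chi_*=\varrho'(\rho_*) \in (0,1)$. Then the centered MLP is consistent along $l=\lceil \alpha\log n \rceil$ whenever
\[
\frac{2}{d\log\chi} < \alpha < \frac{1}{\log(\chi/\chi_*)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part (i).} If $\gamma_l^{d/2} \leq Cn$, apply Proposition~\ref{prop:noise} to the second term of \eqref{eq:risk}. This covers all depths when $\chi<1$. If $\chi>1$ and $\gamma_l^{d/2}>Cn$ with $C$ large, apply Proposition~\ref{prop:chaos} to the third term.

\emph{Part (iii) and sufficiency in (ii).} Here $\gamma_l=l$ and $\lambda=l/n$, and Propositions~\ref{prop:matrix} and~\ref{prop:ridge} apply. We claim that
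\begin{equation} \label{eq:bias}
\Vert \lambda(T+\lambda)^{-1}f \Vert_2^2 \leq C\sum_k \min\{1,\lambda^2(k+1)^{2(d-2)}\}\Vert f^{[k]} \Vert_2^2.
\end{equation}
For $k \leq c\sqrt{l}$ this follows from Proposition~\ref{prop:spectrum} and $\mu_0 \geq \mu_2$. For larger $k$ we have $\lambda k^{d-2} = \Omega(l^{d/2}/n) = \Omega(1)$, so there is nothing to prove. The right side of \eqref{eq:bias} tends to $0$ with $\lambda$ by dominated convergence, and it is at most $C\lambda^{2s/(d-2)}\Vert f \Vert_{H^s}^2$.

Next let $k_*=(n/l)^{1/(d-2)}$. Proposition~\ref{prop:spectrum} and $\sum_k h_k\mu_k=l$ give
\[
\xi \leq C\Big( \frac{k_*^d}{n} + \frac{n}{l^2}\sum_{k_*<k \leq \sqrt{l}} k^{3-d} + \frac{n}{l}\max_{k>\sqrt{l}}\mu_k \Big) = O\left( \frac{k_*^d}{n}+\delta \right).
\]
Indeed, the middle term is $O(k_*^d/n)$ for $d \geq 5$ and $O(\delta)$ for $d \in \{3,4\}$, while the last is $O(nl^{-d/2})$. Note that $k_*^d/n=(n^2/l^d)^{1/(d-2)} \geq 1/l$.

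For the third term of \eqref{eq:risk}, apply Proposition~\ref{prop:ridge} conditionally on $f_0$, with target $f_0$ and no noise. We have $\E\Vert f_0^{[0]} \Vert_2^2 \leq q$ and $\sum_{k \geq 1}\E\Vert f_0^{[k]} \Vert_2^2 \leq q(1-F_{l-1}(0)) = O(1/l)$. By \eqref{eq:bias}, this term contributes $O(\lambda^2+1/l)$. This proves sufficiency in (ii) and the bound in (iii). At the stated depth, the first two terms of the bound have order $n^{-2s/(2s+d)}$. The third has order $n^{-(d-2)s/(2s+d)}(\log n)^{d/2}$, which is smaller for $d \geq 5$.

\emph{Necessity in (ii).} Proposition~\ref{prop:noise} shows that $n^{2/d}=o(l)$ is necessary. Suppose that the MLP is consistent and that $n/l \leq B$ along a subsequence. Then $\delta \to 0$, and $If \to f$ in $L^2$ in probability. Write $If=\sum_i v_iu_l(\langle \cdot,x_i \rangle)$. Fix $k_0$, let $\Pi$ be the projection onto degrees at most $k_0$, and let $K^{\mathrm{hi}}$ now be the part of $K$ coming from degrees above $k_0$.

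By \eqref{eq:monomial}, the kernel $\sum_{j \geq l}a_j\rho^j$ has eigenvalues $O(l^{1-d/2})$. Also $\E\tr D^{-1}=O(B)$. The part $K'$ of $K^{\geq}$ coming from degrees at most $k_0$ therefore has $\tr(D^{-1}K') \to 0$ in probability. With probability tending to $1$ we get $K^{\mathrm{hi}} \succeq K^{\geq}-K' \succeq D/2$. The vector $e=K^{\mathrm{hi}}v$ consists of the values of $f-\Pi If$ at the inputs. From $\langle v,Dv \rangle \leq 2\langle v,e \rangle$ and the Cauchy--Schwarz inequality,
\[
\Big( \sum_i \vert v_i \vert \Big)^2 \leq \tr(D^{-1})\langle v,Dv \rangle \leq 4\tr(D^{-1})\langle e,D^{-1}e \rangle.
\]
The range of $\Pi$ is finite dimensional, so $\Pi If \to \Pi f$ uniformly in probability. Using $\E[w_i \mid x_i]=O(1)$ and Markov's inequality, with probability at least $\frac{1}{2}$ we have $\sum_i \vert v_i \vert \leq CB\Vert f-\Pi f \Vert_2+o(1)$, with $C$ independent of $k_0$. For a harmonic $g$ of degree $k \geq 1$, Proposition~\ref{prop:spectrum} gives
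\[
\vert \langle If,g \rangle_{L^2} \vert = \mu_k \Big\vert \sum_i v_ig(x_i) \Big\vert \leq C\max\vert g \vert \sum_i \vert v_i \vert.
\]
Letting $n \to \infty$ and then $k_0 \to \infty$, we find $\langle f,g \rangle_{L^2}=0$. Hence $f$ is constant.

\emph{Part (iv).} For $\chi<1$, the proof of (i) did not use $f_0$. Let $\chi>1$. The lower bound on $\alpha$ gives $\delta \to 0$. By Proposition~\ref{prop:ridge} and dominated convergence, it suffices to show that $\lambda/\mu_k \to 0$ for each $k$ and that $\xi \to 0$.

Since $\pi_0,\pi_1>0$, all coefficients of $F_2$ are positive, and so are all its eigenvalues. The series $u_l$ dominates $F_{l-1}=F_{l-3} \circ F_2$ and hence $F_{l-3}'(0)F_2$. As $F_i(0) \to \rho_*$, we have $F_{l-3}'(0) = \chi_*^{l+o(l)}$. For fixed $k$ this gives $\lambda/\mu_k \leq (\chi/\chi_*)^{l+o(l)}/n \to 0$.

The martingale $W_k=\chi^{-k}Z_k$ has increments of variance $O(\chi^{-k})$, so $\E\vert W_k-W_{l-1} \vert = O(\chi^{-k/2})$ for $k<l$. By \eqref{eq:gw}, for every $t \geq 1$,
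\[
\sum_{j<t}a_j \leq \sum_{k<l}\chi^k\left( t\chi^{1-l}+\E\vert W_k-W_{l-1} \vert \right) = O(t+\sqrt{\gamma_l}).
\]
Split $\mu_k=\mu_k'+\mu_k''$ into the contributions of $j<t$ and $j \geq t$. Then $\min\{1,\mu_k^2/\lambda^2\} \leq 2\mu_k'/\lambda+2(\mu_k''/\lambda)^2$, and $\mu_k''=O(\gamma_lt^{-d/2})$ by \eqref{eq:monomial}. It follows that $\xi = O(t/\gamma_l+\gamma_l^{-1/2}+nt^{-d/2})$, which tends to $0$ for $t=n^{2/d}\log n$.
\end{proof}

\begin{remark}[Optimality of the rate]~\\
With Gaussian noise, $n^{-2s/(2s+d)}$ is the minimax rate for smoothness $s$ in dimension $d$ \citep{Stone1982}. Theorem~\ref{thm:main} attains it with no logarithmic loss, by an unmodified $\tanh$ MLP that fits every noisy label. The only hyperparameter that depends on $n$ is the depth. The spiky-smooth kernels of \citet{Haas2023} attain this rate up to a factor $\log^2 n$, for a wider range of $s$ and $d$.
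\end{remark}

\begin{remark}[Why the EOC]~\\
Consistency asks two things of depth. The NTK has to separate nearby inputs, so that noise is fitted locally, and by Proposition~\ref{prop:noise} this requires $\chi \geq 1$. The forward pass must not separate them, or else the initial function cannot be learned from the sample, and by Proposition~\ref{prop:chaos} this rules out $\chi>1$. At the EOC, the NTK has a spike of width $l^{-1/2}$ while the initial function is constant up to an error of order $l^{-1/2}$. The degeneration of the predictor on a fixed dataset \citep{Xiao2020} corresponds to the depths $l \gg n$ beyond the window.
\end{remark}

\section{Limitations and Future Directions} \label{limitations}

Our results concern the kernel regime, with the width sent to infinity first. We do not quantify the width that is needed, and we do not treat feature learning. The necessary and the sufficient depth at the EOC differ by a factor $\log n$, which comes from our definition of adjacency and which we expect to be removable. The minimax rate is proved only for $d \geq 5$ and $s \leq d-2$. Regularity excludes activations with a kink. Finally, the initialization is held fixed as $n$ grows, and it remains open how close to $1$ a varying $\chi$ must be for consistency to persist.

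\begin{thebibliography}{99}

\bibitem[Athreya and Ney(1972)]{Athreya1972}
K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.

\bibitem[Azevedo and Menegatto(2014)]{Azevedo2014}
D.~Azevedo and V.~A. Menegatto. Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. \emph{Journal of Approximation Theory}, 177, 2014.

\bibitem[Bartlett et~al.(2020)]{Bartlett2020}
P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117, 2020.

\bibitem[Buchholz(2022)]{Buchholz2022}
S.~Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. In \emph{COLT}, 2022.

\bibitem[Daniely et~al.(2016)]{Daniely2016}
A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In \emph{NeurIPS}, 2016.

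\bibitem[Dubrule(1983)]{Dubrule1983}
O.~Dubrule. Cross validation of kriging in a unique neighborhood. \emph{Mathematical Geology}, 15, 1983.

\bibitem[Haas et~al.(2023)]{Haas2023}
M.~Haas, D.~Holzm\"uller, U.~von Luxburg, and I.~Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In \emph{NeurIPS}, 2023.

\bibitem[Hayou et~al.(2019)]{Hayou2019}
S.~Hayou, A.~Doucet, and J.~Rousseau. On the impact of the activation function on deep neural networks training. In \emph{ICML}, 2019.

\bibitem[Hayou et~al.(2022)]{Hayou2022}
S.~Hayou, A.~Doucet, and J.~Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654, 2022.

\bibitem[Jacot et~al.(2018)]{Jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Lee et~al.(2019)]{Lee2019}
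J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. In \emph{NeurIPS}, 2019.

\bibitem[Liang and Rakhlin(2020)]{LiangRakhlin2020}
T.~Liang and A.~Rakhlin. Just interpolate: Kernel ``ridgeless'' regression can generalize. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Liang and Tran-Bach(2022)]{LiangTranBach2022}
T.~Liang and H.~Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. \emph{Journal of the American Statistical Association}, 117, 2022.

\bibitem[Park et~al.(2025)]{Park2025}
J.~Park, P.~Bloebaum, and S.~P. Kasiviswanathan. Benign overfitting of two-layer ReLU networks in fixed dimension through localized initialization. arXiv:2505.11621, 2025.

\bibitem[Poole et~al.(2016)]{Poole2016}
B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. In \emph{NeurIPS}, 2016.

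\bibitem[Radhakrishnan et~al.(2023)]{Radhakrishnan2023}
A.~Radhakrishnan, M.~Belkin, and C.~Uhler. Wide and deep neural networks achieve consistency for classification. \emph{PNAS}, 120, 2023.

\bibitem[Rakhlin and Zhai(2019)]{Rakhlin2019}
A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In \emph{COLT}, 2019.

\bibitem[Schoenholz et~al.(2017)]{Schoenholz2017}
S.~S. Schoenholz, J.~Gilmer, S.~Ganguli, and J.~Sohl-Dickstein. Deep information propagation. In \emph{ICLR}, 2017.

\bibitem[Stone(1982)]{Stone1982}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1982.

\bibitem[Terj\'ek and Gonz\'alez-S\'anchez(2025)]{Terjek2025}
D.~Terj\'ek and D.~Gonz\'alez-S\'anchez. MLPs at the EOC: Spectrum of the NTK. arXiv preprint, 2025.

\bibitem[Xiao et~al.(2020)]{Xiao2020}
L.~Xiao, J.~Pennington, and S.~S. Schoenholz. Disentangling trainability and generalization in deep neural networks. In \emph{ICML}, 2020.

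\end{thebibliography}

\end{document}
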